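# Learning quantum states prepared by long-range Hamiltonian dynamics in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $|\psi\rangle$ be obtained from $|0^n\rangle$ by evolving for constant time under an unknown, time-dependent, two-body Hamiltonian on a lattice of fixed dimension $k$, with couplings bounded by $(\text{distance})^{-\alpha}$. For every fixed $\alpha>k$, we learn a polynomial-size circuit that prepares $|\psi\rangle$ in polynomial time, using only single-qubit measurements. For $k\ge2$, methods designed for shallow circuits need at least quasi-polynomial time even with nearest-neighbor couplings, and stretched-exponential time with power-law couplings. The threshold is sharp: for every $\alpha<k$ the task is hard at some constant evolution time, assuming quantum-secure pseudorandom functions in $\mathsf{TC}^0$. Both results allow single-qubit fields of any strength.

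## 1 Introduction

Landau and Liu [LL24], and independently Kim, Kim and Ranard [KKR24], proved that states prepared by constant-depth lattice circuits can be learned in polynomial time. Their algorithms depend on the exact lightcone of a circuit. Continuous-time dynamics has no exact lightcone, and with power-law couplings every qubit interacts directly with every other. Can its output still be learned efficiently?

Place $n=L^k$ qubits on $\Lambda=\{0,\dots,L-1\}^k$, with the $\ell_\infty$ distance. An **evolution of time $t$** is the unitary generated during $s\in[0,t]$ by a piecewise continuous Hamiltonian

$$H(s)=\sum_{\{u,v\}}h_{uv}(s)+\sum_u h_u(s),\qquad \|h_{uv}(s)\|\le |u-v|^{-\alpha}. \tag{1}$$

The single-qubit terms $h_u$ are unrestricted.

**Theorem 1** (Main result, simplified version of Theorem 4). *Fix $k$, $t$ and $\alpha>k$. Given copies of $|\psi\rangle=U|0^n\rangle$, where $U$ is an unknown evolution of time $t$, an algorithm outputs a circuit that prepares $|\psi\rangle$ within trace distance $\varepsilon$, with probability $0.99$. The number of copies, the running time and the circuit size are $\mathrm{poly}(n/\varepsilon)$.*

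The measurements are nonadaptive, and all later processing is classical. The constant $t$ need not be small, but the degree of the polynomial depends on $k,t,\alpha$. The output circuit uses ancillas and resets, and we do not claim that it has small depth.

**A sharp threshold.** The condition $\alpha>k$ says that the total coupling of each qubit is bounded. Below this threshold the problem is intractable.

**Theorem 2** (Hardness). *Assume that there are pseudorandom functions in $\mathsf{TC}^0$ that are secure against quantum queries. For every $k$ and $0\le\alpha<k$ there is a constant $t$ for which no polynomial-time quantum algorithm solves the task of Theorem 1, even with $\varepsilon=1/4$.*

**Phases of matter.** A standard definition of the trivial phase consists of the states reached from a product state by a local Hamiltonian in finite time [CGW10]. Approximating such an evolution to small global error leads to lightcones of nearly logarithmic radius, so the circuit-based algorithms are not polynomial when $k\ge2$. Theorem 1 gives polynomial time for two-body generators. Extending the circuit results to dynamics with tails was left as future work in [KKR24].

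**Analog quantum simulators.** Equation (1) with $\alpha>k$ describes idealized Rydberg arrays ($\alpha=6$, $k\le3$), planar dipolar systems ($\alpha=3$), and ion chains with $\alpha>1$. Theorem 1 gives efficient tomography of their constant-time outputs, without knowledge of the couplings or the pulse sequence.

**Other related works.** Two-dimensional shallow-circuit states were learned in [HLB+24]. More recent algorithms treat mixed states from shallow channel circuits [HKK+26] and states from random circuits [AHS26]. In one dimension, tomography of matrix product states [CPF+10] applies when the couplings decay fast enough. Hamiltonian learning, as in [BLMT24], can handle long-range couplings, but it runs the dynamics on chosen inputs. Here we see one output state at one time. We know of no earlier polynomial-time algorithm for our problem at arbitrary constant $t$ and $k\ge2$, even for nearest-neighbor couplings.

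Several of our tools are borrowed. Local inversions come from [HLB+24] and replacement processes from [LL24]. Preparing a state by dissipation that leaves it fixed goes back to [KBD+08, VWC09]. The resummation in Section 4.1 adapts the path method of Chen and Lucas [CL21] and its use for volume tails of short-range dynamics by McDonough, Yin, Lucas and Zhang [MYLZ25].

**Discussion.** We leave open the case $\alpha=k$, mixed states from noisy dynamics, and interactions on expander graphs.

## 2 Learning from shallow circuits vs Hamiltonian dynamics

The algorithm of [LL24] finds a *local inversion* $V$ that maps a region of $|\psi\rangle$ to zeros. Its *replacement process* applies $V$, resets the region, and applies $V^\dagger$. This fixes $|\psi\rangle$, and a few layers of such processes erase the input.

The errors of the processes add up, so each inversion must have inverse-polynomial accuracy. Under (1), this calls for regions of polynomial size. Tomography of those regions and the search for $V$ are both too expensive.

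Decay with distance cannot solve this problem alone. Suppose many-body terms of norm $e^{-r}$ were allowed on a cube of side $r$. One such term creates $\cos(e^{-r})|0\rangle+\sin(e^{-r})|\chi\rangle$ for any $|\chi\rangle\perp|0\rangle$ on the cube. There are $2^{2^{\Omega(r^k)}}$ choices of $\chi$ with pairwise overlaps at most $1/2$. By Holevo's bound, accuracy $\varepsilon=e^{-r}/5$ then requires $2^{\Omega(\log^k(1/\varepsilon))}$ copies. An efficient algorithm must therefore use more about the interactions than their decay.

**Our approach.** We search for local inversions only on blocks of *constant* size, and only to *constant* accuracy. We then correct each reset so that it leaves $|\psi\rangle$ fixed to inverse-polynomial accuracy. Finding the corrections is a convex problem of polynomial size. The corrected process does not erase its input in one pass. However, it halves the density of errors, so $O(\log(n/\varepsilon))$ passes suffice.

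## 3 Learning algorithm

**Notations.** In Sections 3 and 4 we fix $k,t$ and $\alpha>k$. No constant depends on $n$ or $U$. We write $B(v,r)$ for a ball in $\Lambda$, and

$$\sigma_v^-=|0\rangle\langle1|_v,\qquad Q_v=|1\rangle\langle1|_v,\qquad N_v=UQ_vU^\dagger .$$

The *error density* of a state $\rho$ is $E(\rho)=\max_v\operatorname{Tr}(N_v\rho)$. Since $\sum_vQ_v\ge I-|0^n\rangle\langle0^n|$,

$$1-\langle\psi|\rho|\psi\rangle\le nE(\rho). \tag{2}$$

Inverses of evolutions are evolutions, and times add under composition. By the interaction picture, evolutions are exactly the products $U_1U_2$, where $U_1$ is a product of single-qubit unitaries and $U_2$ is an evolution with no single-qubit terms.

We use the following consequence of the Lieb–Robinson bound [HK06, NSY19].

**Fact 1.** *There is a function $\xi(r)\to0$ with the following property. Let $W$ be an evolution of time at most $2t$, let $O$ act on site $v$, and let $X\supseteq B(v,r)$. If $W_X$ is generated by the terms inside $X$, then $\|WOW^\dagger-W_XOW_X^\dagger\|\le\xi(r)\|O\|$.*

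### 3.1 Overview of the difficulties and ideas

Suppose qubit $v$ of $V|\psi\rangle$ is close to $|0\rangle$. Then $\sigma_v^-$ nearly annihilates $V|\psi\rangle$. We look for a small operator $Z_v$ such that

$$(\sigma_v^-+Z_v)V|\psi\rangle=0 .$$

This equation is linear in $Z_v$. The difficulty is to define "small" so that solutions exist, have short descriptions, and cannot spread errors much. The last property must hold for *every* small solution, since we do not control which one the algorithm finds.

We use a norm that charges exponentially for the number of cells on which an operator acts, but only polynomially for the distances between them. Lemma 1 shows that evolution for any constant time is bounded in such norms, provided that the cells are allowed to grow.

### 3.2 Cluster norms

A *$b$-cell* is the intersection of $\Lambda$ with a cube $bx+\{0,\dots,b-1\}^k$. We identify it with $x\in\mathbb Z^k$. For a nonempty set $S$ of cells, define

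$$\operatorname{len}(S)=\min_{\mathcal T}\sum_{\{x,y\}\in\mathcal T}\log_2(2|x-y|),\qquad w_{K,\beta}(S)=K^{|S|}\,2^{\beta\operatorname{len}(S)} .$$

The minimum is over trees whose vertices are points of $\mathbb Z^k$ and include $S$. For $K\ge1$ and $\beta\ge0$, the weight increases with $S$, and $w(S\cup S')\le w(S)w(S')$ when $S\cap S'\neq\emptyset$. Also

$$|S|\le\operatorname{len}(S)+1,\qquad \#\{S\ni x:\operatorname{len}(S)\le s\}\le2^{O(s+1)}. \tag{3}$$

The second bound holds because the shape of the tree, its edge vectors and the subset $S$ can be encoded in $O(s+1)$ bits.

**Definition 1** (Cluster norm). For a family of operators $O=(O_v)_{v\in\Lambda}$, let

$$\|O\|_{b,K,\beta}=\inf\ \max_x\ \sum_v\sum_{S\ni x}w_{K,\beta}(S)\,\|O_{v,S}\| .$$

The infimum is over decompositions $O_v=\sum_SO_{v,S}$, where each $S$ is a set of $b$-cells containing the cell of $v$, and $O_{v,S}$ is supported on $S$.

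This norm is at least $\max_v\|O_v\|$. We apply operations to families member by member. Put

$$\beta_0=\min\{1,(\alpha-k)/2\},\qquad K^*=2(2K)^{3^k}.$$

**Lemma 1** (Change of frame). *For every $b$ and $K\ge1$ there are a multiple $b'$ of $b$ and a constant $C$ such that*

$$\|WOW^\dagger\|_{b',K,\beta}\le C\,\|O\|_{b,K^*,\beta}$$

*for all $0\le\beta\le\beta_0$ and all evolutions $W$ of time at most $2t$.*

We prove this in Section 4.1. It matters that $K^*$ does not depend on $b$ or $b'$.

The next estimate is standard; see [ADHH17].

**Lemma 2** (Weak evolutions). *Let $Y$ be generated for time $\pi/2$ by a Hamiltonian $\sum_vy_v(s)$ with $\|y(s)\|_{b,2K,\beta}\le\theta\le1/20$. Then $\|Y^\dagger OY-O\|_{b,K,\beta}\le20\theta\|O\|_{b,2K,\beta}$.*

*Proof.* We omit $b,\beta$ from the notation. Only terms with overlapping supports have nonzero commutator, and a cell in the union of two supports lies in one of them. For $K'<K''$ we have $|S|K'^{|S|}\le K''^{|S|}/(e\ln(K''/K'))$. Hence

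$$\Big\|\Big[\sum_uy_u,O\Big]\Big\|_{K'}\le\frac{4}{e\ln(K''/K')}\|y\|_{K''}\|O\|_{K''}.$$

For the $j$-th term of the Dyson series, descend from $2K$ to $K$ in $j$ equal ratios. That term has norm at most

$$\frac{(\pi/2)^j}{j!}\Big(\frac{4j\theta}{e\ln2}\Big)^j\|O\|_{2K}\le(10\theta)^j\|O\|_{2K}.$$

Sum over $j\ge1$. ∎

We also need normal ordering with respect to $|0^n\rangle$, as in the perturbation theory of product ground states [Yar06]. Let $P_S$ project the cells in $S$ onto zeros. For a cell $x$, let $\mathbb E_x(A)=\langle0|_xA|0\rangle_x\otimes I_x$. Define

$$A^{[S]}=\prod_{x\in S}(\mathrm{id}-\mathbb E_x)\prod_{x\notin S}\mathbb E_x\,(A).$$

Then $A=\sum_SA^{[S]}$. The operator $A^{[S]}$ is supported on $S$, and it vanishes if $A$ acts trivially on a cell of $S$. Using $\mathbb E_x(A)|0^n\rangle=P_xA|0^n\rangle$, we get

$$\|A^{[S]}\|\le2^{|S|}\|A\|,\qquad \|A^{[S]}P_S\|=\|A^{[S]}|0^n\rangle\|\le\|A|0^n\rangle\|. \tag{4}$$

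**Lemma 3** (Interpolation). *Let $\beta>0$, $0<\delta\le1$ and $\|O\|_{b,3K,\beta}\le M$. Suppose $0\le z_{v,S}\le\min\{\|O_v^{[S]}\|,\,2^{|S|}\delta\}$. Write $S_v$ for $S$ together with the cell of $v$. Then*

$$\max_x\sum_{v,S:\ x\in S_v}w_{K,\beta/2}(S_v)\,z_{v,S}\le C\delta^c,$$

*where $C,c>0$ depend only on $k,b,K,\beta,M$.*

*Proof.* The normal-ordered components of a term $O_{v,S'}$ have $S\subseteq S'$, and their norms add up to at most $3^{|S'|}\|O_{v,S'}\|$. So the displayed sum is at most $M$ even with $\beta$ in place of $\beta/2$. The terms with $\operatorname{len}(S_v)>s$ therefore contribute at most $2^{-\beta s/2}M$. By (3), the others contribute at most $b^k2^{C'(s+1)}\delta$ for a constant $C'$. Take $s=\log_2(1/\delta)/(2C')$. ∎

We now fix the constants. Let

$$\beta=\beta_0/2,\qquad K_0=6,\qquad K_1=K_0^*,\qquad K_2=2K_1,\qquad K_3=K_2^* .$$

Apply Lemma 1 three times: to $(b,K)=(1,3K_3)$ to obtain $b_1$, to $(b_1,K_2)$ to obtain $b_2$, and to $(b_2,K_0)$ to obtain $b_3$. The algorithm uses the norm

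$$\|Z\|_\star=\|Z\|_{b_2,K_2,\beta}.$$

### 3.3 Corrected replacement process

Let $R$ be a large integer. None of the constants above depends on it. Each of the $R^{2k}$ shifts of a grid of spacing $R^2$ partitions $\Lambda$ into *blocks*. Call a site $v$ *inner* if its block contains $B(v,R)$.

**Definition 2** (Rough inversion). A *$\delta$-inversion* for a shift is a product $V=\bigotimes_XV_X$ of evolutions of time $t$, one on each block, such that $\langle\psi|V^\dagger Q_vV|\psi\rangle\le\delta$ for every inner site $v$.

By Fact 1, the choice $V_X=U_X^\dagger$ is a $\xi(R)$-inversion. The requirement concerns single sites, so a whole block may still be far from the all-zero state.

**Definition 3** (Corrected replacement process). A *$(\theta,\eta)$-correction* of $V$ is a family $Z$, with $Z_v=0$ unless $v$ is inner, such that

$$\|Z\|_\star\le\theta,\qquad\sum_{v\text{ inner}}\|(\sigma_v^-+Z_v)V|\psi\rangle\|^2\le\eta^2. \tag{5}$$

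The associated process has three steps.

1. Apply $V$.
2. Attach an ancilla $f_v$ in state $|0\rangle$ at each inner site. Evolve for time $\pi/2$ under the Hamiltonian below, then discard the ancillas:
$$G=\sum_{v\text{ inner}}|1\rangle\langle0|_{f_v}\otimes(\sigma_v^-+Z_v)+\text{h.c.}$$
3. Apply $V^\dagger$.

When $Z=0$, step 2 resets every inner site, and we recover the replacement process of [LL24].

**Lemma 4** (Exact corrections exist). *There are constants $C_1,c_1>0$, independent of $R$, such that every $\delta$-inversion with $0<\delta\le1$ has a $(C_1\delta^{c_1},0)$-correction.*

*Proof.* The unitary $W=VU$ is an evolution of time $2t$. Let $O_v=W^\dagger\sigma_v^-W$ for inner $v$, and $O_v=0$ otherwise. By Lemma 1, $\|O\|_{b_1,3K_3,\beta_0}$ is bounded by a constant. Also $\|O_v|0^n\rangle\|\le\sqrt\delta$.

Using $b_1$-cells, define

$$F_v=\sum_SO_v^{[S]}P_S .$$

Then $F_v|0^n\rangle=O_v|0^n\rangle$. By (4) and Lemma 3, $\|F\|_{b_1,K_3,\beta}\le C\delta^{c_1}$.

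Set $Z_v=-WF_vW^\dagger$. Lemma 1 gives $\|Z\|_\star\le C_1\delta^{c_1}$. For inner $v$,

$$(\sigma_v^-+Z_v)V|\psi\rangle=W(O_v-F_v)|0^n\rangle=0. \qquad∎$$

### 3.4 Reconstruction theorem

**Theorem 3** (Corrections imply convergence). *There are positive constants $R_0,\theta_0,C_2,c_2$ with the following property. Let $R\ge R_0$ and $0<\eta\le1/2$. For each shift, take any $\theta_0$-inversion and any $(\theta_0,\eta)$-correction of it. Let $\Phi$ be the channel that applies the corrected replacement process of a uniformly random shift. Then, for every state $\rho$,*

$$E(\Phi(\rho))\le\tfrac12E(\rho)+C_2\eta^{c_2}.$$

*Proof.* For a given shift, put $W=VU$. Let $\Psi$ be the channel in step 2, and let $\Psi_0$ be the same channel with $Z=0$. We study the operators

$$A_v=U^\dagger\Phi^\dagger(N_v)U=\mathop{\mathrm{avg}}_{\text{shifts}}\ W^\dagger\,\Psi^\dagger(WQ_vW^\dagger)\,W,\qquad 0\le A_v\le I.$$

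We take $\theta_0\le1/20$ and establish three properties.

*(a) The cluster norm of $A$ is bounded.* Lemma 1 bounds $\|WQW^\dagger\|_\star$ by a constant.

Count each ancilla as part of its site. The part of $G$ without $Z$ is then a sum of single-site terms. In its interaction picture, the remaining terms keep their supports and norms, so Lemma 2 applies. Taking the expectation of the ancillas in $|0\rangle$ increases neither supports nor norms. Therefore

$$\|(\Psi^\dagger-\Psi_0^\dagger)(WQW^\dagger)\|_{b_2,K_1,\beta}\le C\theta_0. \tag{6}$$

The map $\Psi_0^\dagger$ does not increase cluster norms. Applying Lemma 1 to $W^\dagger$ and averaging over shifts gives

$$\|A\|_{b_3,6,\beta}\le M,$$

where $M$ is independent of $R$, $\theta_0$ and $\eta$.

*(b) The operator norm of $A_v$ is small.* Fix an integer $r$. For all but a fraction $2k(r+R)/R^2$ of the shifts, every site of $B(v,r)$ is inner. Consider such a shift.

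By Fact 1, $WQ_vW^\dagger$ is within $\xi(r)$ of a projector $\Pi$ supported on $B(v,r)$. The resets turn $\Pi$ into the scalar $\Psi_0^\dagger(\Pi)=\langle0^n|\Pi|0^n\rangle$.

The operator $WQ_vW^\dagger$ annihilates $V|\psi\rangle$. The marginal of $V|\psi\rangle$ on $B(v,r)$ is within trace distance $\sqrt{(2r+1)^k\theta_0}$ of the all-zero state. So the scalar is at most $\xi(r)+\sqrt{(2r+1)^k\theta_0}$. Together with (6), this yields

$$\|A_v\|\le\zeta:=2\xi(r)+\sqrt{(2r+1)^k\theta_0}+C\theta_0+\frac{2k(r+R)}{R^2}.$$

We can make $\zeta$ as small as we wish by choosing first $r$, and then $\theta_0$ and $R_0$.

*(c) $A_v$ nearly annihilates $|0^n\rangle$.* By (5), $G$ maps $V|\psi\rangle\otimes|0\cdots0\rangle$ to a vector of norm at most $\eta$. The evolution in step 2 therefore moves this vector by at most $2\eta$. It follows that $\langle0^n|A_v|0^n\rangle\le4\eta^2$. Since $A_v^2\le A_v$, we get $\|A_v|0^n\rangle\|\le2\eta$.

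Now normal order $A_v$ using $b_3$-cells. Each component is Hermitian, so

$$A_v^{[S]}\le\|A_v^{[S]}\|\,(I-P_S)+2\|A_v^{[S]}P_S\| .$$

The projector $I-P_S$ is at most the sum of $Q_u$ over the sites in $S$, of which there are at most $b_3^k|S|$. Taking expectations in $U^\dagger\rho U$ gives

$$\operatorname{Tr}(N_v\Phi(\rho))\le b_3^k\Big(\sum_S|S|\,\|A_v^{[S]}\|\Big)E(\rho)+2\sum_S\|A_v^{[S]}P_S\| .$$

Apply Lemma 3 with $K=2$ and $x$ the cell of $v$, using (a) and (4). By (b), the first sum is at most $C\zeta^c$. By (c), the second is at most $C(2\eta)^c$. Choose $\zeta$ so that $b_3^kC\zeta^c\le1/2$. ∎

## 4 Detailed analysis

**Theorem 4** (Main result). *Fix $k$, $t$ and $\alpha>k$. Let $|\psi\rangle=U|0^n\rangle$ for an unknown evolution $U$ of time $t$, and let $\varepsilon,p\in(0,1/2)$. There is an algorithm that measures each qubit of $\mathrm{poly}(n/\varepsilon)\log(1/p)$ copies in a random Pauli basis and runs in classical time $\mathrm{poly}(n/\varepsilon,\log(1/p))$. It outputs a circuit of $\mathrm{poly}(n/\varepsilon)$ two-qubit gates and resets, using ancillas. With probability at least $1-p$, this circuit maps every $n$-qubit input state to within trace distance $\varepsilon$ of $|\psi\rangle$.*

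### 4.1 Proof of the change of frame lemma

We may assume that $W$ has no single-qubit terms. We first bound a sum over trees.

Let $T$ be a rooted tree with at least one edge, whose vertices are distinct sites. An edge $e$ may join any two sites, and $|e|$ denotes their distance. We use three quantities:

- $\kappa(T)$ is the number of $b'$-cells containing a vertex of $T$.
- $\lambda(T)$ is the number of leaves, not counting the root.
- $\operatorname{vol}(T)$ is the volume of the set of labelings of the edges by times in $[0,2t]$ that increase away from the root.

Call $T$ *admissible* if $\lambda(T)\le\kappa(T)$ and some vertex is farther than $b'$ from the root. Put

$$\mu(T)=(8K)^{\kappa(T)}\operatorname{vol}(T)\prod_{e\in T}2|e|^{-\alpha}(1+|e|/b')^{\beta_0}.$$

**Lemma 5.** *For every $K\ge1$ and $\gamma>0$, all sufficiently large $b'$ satisfy $\sum_{T\ni u}\mu(T)\le\gamma$ for every site $u$. The sum is over admissible trees, with any root.*

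*Proof.* Give an edge the cost $d(e)=\min\{1,|e|/b'\}$. An admissible tree has total cost $d(T)\ge1$.

A walk around $T$ has cost $2d(T)$. Cut it greedily into maximal runs of internal cost less than $1$. There are at most $2d(T)+1\le3d(T)$ runs. Each has diameter less than $b'$, so it meets at most $2^k$ cells. Hence $\kappa(T)\le3\cdot2^kd(T)$.

For any $D\ge1$, admissibility now gives

$$(8K)^{\kappa(T)}\le D^{-\lambda(T)}\prod_{e\in T}\Gamma^{d(e)},\qquad\Gamma=(8KD)^{3\cdot2^k}.$$

Let $J=\sum_{z\in\mathbb Z^k\setminus0}|z|^{-\alpha}$. Since $\alpha-\beta_0>k$, dominated convergence shows that, for fixed $D$ and all large $b'$,

$$\sum_{z\ne0}2|z|^{-\alpha}(1+|z|/b')^{\beta_0}\,\Gamma^{\min\{1,|z|/b'\}}\le3J .$$

Fix a tree shape with $m$ edges. There are $m+1\le2^m$ choices of the vertex placed at $u$. Summing the edge factors over the positions of the other vertices gives at most $(6J)^m$ in total.

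A shape with $\lambda$ leaves is obtained from a rooted plane tree with $j\le2\lambda$ edges by subdividing these into paths of lengths $m_1,\dots,m_j$. There are at most $4^j$ such plane trees, and $\operatorname{vol}(T)\le\prod_i(2t)^{m_i}/m_i!$. Therefore

$$\sum_{T\ni u}\mu(T)\le\sum_{\lambda\ge1}D^{-\lambda}\sum_{j=1}^{2\lambda}(4e^{12Jt})^j\le\sum_{\lambda\ge1}\Big(\frac{64e^{24Jt}}{D}\Big)^\lambda .$$

Choose $D$ to make this at most $\gamma$, and then take $b'$ large. ∎

*Proof of Lemma 1.* Choose a multiple $b'$ of $b$ for which Lemma 5 holds with $\gamma=b^{-k}\ln2$. Write $w=w_{K,\beta}$.

Consider one term $A=O_{v,S}$ in a decomposition of $O$. Let $\Omega$ be the set of sites in $S$. Let $\hat S$ consist of the $b'$-cells that meet $\Omega$, together with their neighbors. Coarsening does not increase distances between cells, so

$$w(\hat S)\le(2K)^{3^k|S|}\,2^{\beta\operatorname{len}(S)},\qquad\text{and hence}\qquad w(\hat S)\,e^{\gamma|\Omega|}\le w_{K^*,\beta}(S). \tag{7}$$

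*Histories.* Expand $WAW^\dagger$ in its Dyson series, which converges absolutely on a finite lattice. A *history* is a sequence of pairs $e_1,\dots,e_m$ with times $s_1<\dots<s_m$. Its contribution is

$$(-i)^m[h_{e_m}(s_m),\dots,[h_{e_1}(s_1),A]\cdots].$$

Say that the sites of $\Omega$ are *reached* at time $0$, and that any other site is reached when a pair first contains it. The contribution vanishes unless each pair contains a previously reached site. In the remaining histories, every reached site outside $\Omega$ has a *parent*: the other site of the pair that reaches it.

For a set $\mathcal D$ of $b'$-cells outside $\hat S$, let $A_{\mathcal D}$ be the sum over histories whose reached cells outside $\hat S$ are exactly $\mathcal D$. It is supported on $\hat S\cup\mathcal D$, and $WAW^\dagger=\sum_{\mathcal D}A_{\mathcal D}$. Put $A_{\supseteq\mathcal D}=\sum_{\mathcal D'\supseteq\mathcal D}A_{\mathcal D'}$. Inclusion–exclusion gives

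$$\|A_{\mathcal D}\|\le\sum_{\mathcal D'\supseteq\mathcal D}\|A_{\supseteq\mathcal D'}\|. \tag{8}$$

*Skeletons.* Take a history counted in $A_{\supseteq\mathcal D}$. Mark the first reached site in each cell of $\mathcal D$, and follow parents from the marks back to $\Omega$. This gives a time-labeled forest $F$, the *skeleton* of the history. Its trees have distinct roots in $\Omega$. They are admissible, because their leaves are marks in distinct cells outside $\hat S$.

Fix a labeled skeleton $F$. A history with nonzero contribution has this skeleton exactly when it meets two conditions.

1. It contains the edges of $F$ at their labeled times.
2. Each of its other pairs, occurring at a time $s$, avoids the sites of $F$ that $F$ reaches after $s$, and avoids the cells of $\mathcal D$ whose marks are reached after $s$.

Indeed, these conditions force both the parents of the sites of $F$ and the first reached site in each cell of $\mathcal D$.

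Condition 2 only switches off certain Hamiltonian terms during certain intervals. The sum over all the other pairs is therefore a unitary conjugation between consecutive edges of $F$. Each edge $e$ of $F$ contributes a commutator, which multiplies the norm by at most $2|e|^{-\alpha}$. Integrating over the labels gives

$$\|A_{\supseteq\mathcal D}\|\le\|A\|\sum_F\prod_{T\in F}\Big(\operatorname{vol}(T)\prod_{e\in T}2|e|^{-\alpha}\Big). \tag{9}$$

Here $F$ ranges over forests of admissible trees, with distinct roots in $\Omega$, that meet every cell of $\mathcal D$. The empty forest is allowed when $\mathcal D=\emptyset$.

*Summation.* The cells met by a tree $T$ have a spanning tree with fewer than $\kappa(T)$ edges. These come from distinct edges $e\in T$ and have lengths at most $1+|e|/b'$. So, for $F$ and $\mathcal D$ as in (9),

$$w(\hat S\cup\mathcal D)\le w(\hat S)\prod_{T\in F}\Big((2K)^{\kappa(T)}\prod_{e\in T}(1+|e|/b')^{\beta_0}\Big).$$

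A given $F$ occurs in (9) for at most $\prod_T2^{\kappa(T)}$ sets. Each of these has at most $\prod_T2^{\kappa(T)}$ subsets, which accounts for (8). Hence, for every $b'$-cell $y$,

$$\sum_{\mathcal D:\ y\in\hat S\cup\mathcal D}w(\hat S\cup\mathcal D)\,\|A_{\mathcal D}\|\le\|A\|\,w(\hat S)\sum_F\prod_{T\in F}\mu(T),$$

where $F$ must meet $y$ if $y\notin\hat S$.

By Lemma 5, the unrestricted sum over $F$ is at most $e^{\gam|\Omega|}$, where $\gam$ stands for $\gamma$. The restricted sum is at most $e^{\gamma|\Omega|}\sum_T\mu(T)$, over the trees $T$ that are rooted in $\Omega$ and meet $y$.

Now use (7) and sum over all terms $O_{v,S}$ of an optimal decomposition.

- If $y\in\hat S$, then $S$ contains one of at most $(3b'/b)^k$ given $b$-cells. These terms contribute at most $(3b'/b)^k\|O\|_{b,K^*,\beta}$.
- For the other terms, first fix $T$ and sum over the sets $S$ that contain its root. Then sum over $T$, applying Lemma 5 to each site of $y$. This gives at most $b'^k\gamma\|O\|_{b,K^*,\beta}$.

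The lemma follows with $C=(3b'/b)^k+b'^k\gamma$. ∎

### 4.2 Analysis of the learning algorithm

Choose a constant $\delta\le\theta_0$ with $C_1\delta^{c_1}\le\theta_0/4$. Then choose a constant $R\ge R_0$ with $\xi(R)\le\delta/4$. Finally, choose $\eta=1/\mathrm{poly}(n/\varepsilon)$ so that $\eta\le1/2$ and $2nC_2\eta^{c_2}\le\varepsilon^2/8$. Steps 2 and 3 are carried out for each of the constantly many shifts.

**Step 1: measure.** Measure every qubit of every copy in a random Pauli basis. Any $m$ Pauli observables of weight at most $q$ can then be estimated to accuracy $\tau$, with failure probability $p$, from $O(3^q\tau^{-2}\log(m/p))$ copies [HKP20]. The observables needed below are known in advance. They satisfy $q=O(\log(n/\varepsilon))$ and $m,1/\tau\le\mathrm{poly}(n/\varepsilon)$. We condition on all estimates being accurate.

**Step 2: find rough inversions.** Blocks have constant size and finitely many shapes. For each shape, fix a finite $\delta/8$-net, in operator norm, of the evolutions of time $t$ on that shape. Such a net is obtained by discretizing the product unitary $U_1$ and the bounded controls of $U_2$.

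For each block $X$ and each net element $V_X$, estimate $\langle\psi|V_X^\dagger Q_vV_X|\psi\rangle$ to accuracy $\delta/4$ at every inner site $v$. Select the element whose largest estimate is smallest. The element nearest to $U_X^\dagger$ has all true values at most $\delta/2$. The selected elements therefore form a $\delta$-inversion $V$.

**Step 3: solve for the corrections.** Lemma 4 gives an exact correction of norm at most $\theta_0/4$. Delete its terms with $\operatorname{len}(S)>s$. This changes each $Z_v$ by at most $2^{-\beta s}$ in operator norm. For some $s=O(\log(n/\eta))$, the following convex program therefore has value at most $\eta^2/4$:

$$\begin{aligned}\text{minimize}\quad&\sum_{v\text{ inner}}\Big\|\Big(\sigma_v^-+\sum_SZ_{v,S}\Big)V|\psi\rangle\Big\|^2\\ \text{subject to}\quad&\sum_v\sum_{S\ni x}w_{K_2,\beta}(S)\,\|Z_{v,S}\|\le\theta_0/2\quad\text{for every cell }x.\end{aligned} \tag{10}$$

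Here $S$ ranges over the sets of $b_2$-cells that contain the cell of $v$ and have $\operatorname{len}(S)\le s$.

By (3), there are $n2^{O(s)}$ matrix variables, each acting on $O(s)$ qubits. The objective is a quadratic function of their Pauli coefficients, which are bounded by $1$ on the feasible set. It is determined by the Gram matrices with entries

$$\langle\psi|V^\dagger PP'V|\psi\rangle,$$

where $P$ and $P'$ are Pauli operators on the allowed supports.

Since $V$ is a product over blocks of constant size, $V^\dagger PP'V$ acts on $O(s)$ qubits. Step 1 thus supplies every entry to any required inverse-polynomial accuracy. Adding a small multiple of the identity makes the estimated Gram matrices positive semidefinite. We obtain a convex objective that is within $\eta^2/4$ of the true one on the whole feasible set.

The result is a semidefinite program of polynomial size. Its feasible set of coefficients is bounded and contains a ball of inverse-polynomial radius around zero. The ellipsoid method finds a feasible point within $\eta^2/4$ of the optimum in polynomial time. This point is a $(\theta_0,\eta)$-correction.

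**Step 4: output the circuit.** Apply $\Phi$ a total of $j=\lceil\log_2(8n/\varepsilon^2)\rceil$ times. By Theorem 3 and (2), every input $\rho$ satisfies

$$1-\langle\psi|\Phi^j(\rho)|\psi\rangle\le n\big(2^{-j}+2C_2\eta^{c_2}\big)\le\varepsilon^2/4 .$$

The trace distance is therefore at most $\varepsilon/2$.

Each $V$ is a product of known unitaries of constant size. Each $G$ is a known sum of polynomially many Pauli operators with polynomially bounded coefficients. A product formula [Llo96] implements all the evolutions, with total error $\varepsilon/2$, using polynomially many gates. Ancilla qubits select the random shifts. This proves Theorem 4. ∎

## 5 Hardness below the threshold

We show that, for $\alpha<k$, evolutions simulate constant-depth circuits with unbounded fan-out. The encoding is the GHZ protocol of Eldredge et al. [EGY+17]. Pseudorandomness from constant-depth circuits with fan-out is studied in [FPVY25].

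**Lemma 6.** *Let $0\le\alpha<k$. Any depth-$d$ circuit of single-qubit and fan-out gates on at most $4^{-k}\sqrt n$ qubits can be implemented exactly by an evolution of time $O(d)$. The other qubits start and end in $|0\rangle$.*

*Proof.* Let $r$ be a power of two with $\sqrt L\le r<2\sqrt L$. Put each circuit qubit at a corner of its own cube of side $r$. There is room for $\lfloor L/r\rfloor^k\ge4^{-k}\sqrt n$ cubes.

We first encode $|0\rangle$ and $|1\rangle$ as the all-zero and all-one states of the cube. Suppose the encoding occupies a subcube $X$ of side $a$. Let $X'\supset X$ be the subcube of side $2a$ with the same corner. Evolve under

$$(2a)^{-\alpha}\sum_{u\in X}\ \sum_{v\in X'\setminus X}Q_u\otimes|-\rangle\langle-|_v$$

for time $\pi(2a)^\alpha/a^k$. This flips all the new qubits if $X$ is all ones, and does nothing if $X$ is all zeros. The total time over $a=1,2,4,\dots,r/2$ is at most $\pi2^\alpha/(1-2^{\alpha-k})$.

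For two encoded cubes $X$ and $Y$, the Hamiltonian $L^{-\alpha}\sum_{u\in X,v\in Y}Q_uQ_v$ implements a logical controlled-$Z$ gate in time $\pi L^\alpha/r^{2k}\le\pi$. Any set of these gates can run at once, since their Hamiltonians commute and use different pairs of sites. We then reverse the encoding.

A layer of fan-out gates is a set of controlled-$Z$ gates conjugated by Hadamard gates on the targets. A layer of single-qubit gates takes unit time with the couplings off. ∎

*Proof of Theorem 2.* Let $f:\{0,1\}^\nu\to\{0,1\}$ be drawn from the assumed pseudorandom family. Candidate families are based on learning with errors [BPR12, Zha12]. We use two known results.

- The phase state $|\psi_f\rangle=2^{-\nu/2}\sum_x(-1)^{f(x)}|x\rangle$ cannot be distinguished from a Haar-random state in polynomial time, given polynomially many copies [BS19].
- Every function in $\mathsf{TC}^0$ is computed exactly by a constant-depth, polynomial-size circuit of single-qubit and fan-out gates [TT16].

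Computing $f$, applying a phase and uncomputing prepares $|\psi_f\rangle$ in constant depth. By Lemma 6, an evolution of constant time $t$ on $n=\mathrm{poly}(\nu)$ qubits prepares $|\psi_f\rangle$ padded with zeros.

Suppose an efficient learner exists for this $t$. Given copies of a $\nu$-qubit state, pad them with zeros and run the learner within its time bound. Then run its output circuit and compare the result with a fresh padded copy by a swap test.

For $|\psi_f\rangle$, the expected fidelity is at least $0.99\cdot3/4$. For a Haar-random state, any classical description produced from $M$ copies gives expected fidelity at most $(M+1)/(M+2^\nu)$ [BM99]. The swap test distinguishes the two cases with constant advantage, which is a contradiction. ∎
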